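\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecop}{vec}

\title{Fast Learning of One-hidden-layer Graph Neural Networks:\\ A Short Self-contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang, Liu, Chen and Xiong (2020) stated that the heavy-ball method, started from a moment estimate, recovers a one-hidden-layer ReLU graph neural network (GNN) at an accelerated linear rate. Their argument is long and imports both its curvature bound and its initialization analysis. We give a short proof that includes these steps. The printed statement needs repairs: its third-moment tensor cannot identify ReLU filters, its step size overlooks the shrinkage caused by aggregation, and its error bound needs a constant factor and more iterations. We explain the repairs and prove the repaired theorem for every graph and every full-rank ground truth. Our rate and sample complexity are at least as good as the printed ones. Samples may also be reused, so their number need not depend on the target accuracy.
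\end{abstract}

\section{Introduction}

A graph neural network predicts the label of a node from features aggregated over its neighborhood. When the labels come from a ground-truth network, recovering its weights gives zero generalization error. This is difficult because the training objective is nonconvex and nearby nodes provide dependent samples.

For networks without a graph, Zhong et al.\ \cite{ZSJ} developed a two-stage method: estimate the weights from moments, then refine them by gradient descent (GD). Zhang et al.\ \cite{ZWL} carried this plan over to GNNs and to accelerated gradient descent (AGD). Their main result, Theorem~1 of \cite{ZWL}, asserts exact recovery in ReLU regression. Its proof rests on the Hessian and moment analyses of \cite{ZSJ}, a tensor factorization guarantee \cite{KCL}, and fractional covers of a dependency graph \cite{Jan}.

\textbf{Contributions.} We prove this regression theorem, with the repairs listed in Section~\ref{sec:compare}, using only textbook probability and linear algebra. Four observations shorten the argument.
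\begin{enumerate}
\item A little independent Gaussian noise can be split off for each filter. The nonlinear responses to these noises are orthogonal, which reduces the curvature bound to a single filter.
\item The empirical gradient is exactly a matrix times the parameter error. Comparing this matrix with one fixed matrix replaces the analysis of how the Hessian varies.
\item The loss weights each node in just the way that the Gaussian Brascamp--Lieb inequality requires. The dependent samples therefore obey the usual Chernoff bound.
\item Two matrix eigendecompositions suffice to halve the error of any estimate of the weights. No tensor decomposition theorem is needed.
\end{enumerate}
We do not treat the classification result of \cite{ZWL}.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the theorem and relates it to earlier work, and Section 5 concludes. The appendices contain the complete proof.

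\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\bar w=w/\|w\|$. The letters $c,C$ denote positive absolute constants, as do the constants hidden in $\lesssim$ and $O(\cdot)$. For vectors and matrices, $O(\cdot)$ bounds the norm. Expectations and $L^p$ norms of functions of $x\in\R^d$ refer to $x\sim\mathcal N(0,I_d)$.

\section{Problem Formulation}

Fix an undirected graph with $N\ge2$ nodes and maximum degree $\delta$. Let $\tilde A$ be its adjacency matrix with self-loops added, let $D$ be the diagonal matrix of row sums of $\tilde A$, and let $a_n^T$ be row $n$ of $A=D^{-1/2}\tilde AD^{-1/2}$. The feature matrix $X\in\R^{N\times d}$ has independent standard Gaussian entries. For $W=[w_1,\dots,w_K]\in\R^{d\times K}$, put
\[
h_W(x)=\sum_{j=1}^K\phi(w_j^Tx),\qquad \phi(t)=\max\{t,0\},\qquad \phi'(t)=\one\{t>0\}.
\]
We observe $A$, $X$, and the labels $y_n=h_{W^*}(X^Ta_n)/K$ for $n$ in a set $\Omega$. The empirical risk on $S\subseteq\Omega$ is
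\[
\hat f_S(W)=\frac1{2|S|}\sum_{n\in S}\Big(y_n-\frac1Kh_W(X^Ta_n)\Big)^2 .
\]
As in \cite{ZWL}, $K\le d$ and $W^*$ has singular values $\sigma_1\ge\dots\ge\sigma_K>0$. Write
\[
\kappa=\sigma_1/\sigma_K,\qquad \gamma=\prod_{j}(\sigma_j/\sigma_K)\ge\kappa,\qquad v_j=\bar w_j^*,\qquad V=[v_1,\dots,v_K].
\]
The labels do not determine the order of the filters, so we use the distance $\dist(W,W')=\min_\pi\sum_j\|w_{\pi(j)}-w_j'\|$, where $\pi$ ranges over permutations.

Each normalized input $\xi_n=X^T\bar a_n$ is standard Gaussian. By homogeneity, $h_{W^*}(\xi_n)=Ky_n/\|a_n\|$ is known for $n\in\Omega$. Three quantities recur:
\[
m(S)=\sum_{n\in S}\|a_n\|^2,\qquad L=d+\log N,\qquad \theta=(72K\kappa^3)^{-1/2}.
\]

\section{Proposed Learning Algorithm}

We keep the two stages of \cite{ZWL}. As there, the tuning depends on $K$ and $\kappa$.

\textbf{Accelerated gradient descent.} The iteration is the heavy-ball method \cite{Pol}. The batches $\Omega_0,\dots,\Omega_T\subseteq\Omega$ are fixed in advance and may be disjoint, overlapping or equal.

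\medskip\noindent\textbf{Algorithm 1.} Obtain $W^{(0)}$ from Subroutine 1 on $\Omega_0$, and set $W^{(-1)}=W^{(0)}$. For $t=1,\dots,T$, let
\[
W^{(t)}=W^{(t-1)}-\eta_{\Omega_t}\nabla\hat f_{\Omega_t}(W^{(t-1)})+\beta\,(W^{(t-1)}-W^{(t-2)}),
\qquad \eta_S=\frac{2K|S|}{m(S)}.
\]
The step size is constant if the graph is regular or the batches are equal.

\medskip
\textbf{Moment initialization.} The smoothed network $b\mapsto\E h_W(x+b)$ has gradient $\sum_j\Phi(\bar w_j^Tb)w_j$, where $\Phi$ is the standard normal distribution function. We can also differentiate it by differentiating the Gaussian density. With $k_b(x)=e^{b^Tx-\|b\|^2/2}$ and $H_b(x)=(x-b)(x-b)^T-I$, the two calculations give
\begin{equation}\label{eq:moments}
\begin{split}
M_1(W)&:=\sum_jw_j=2\,\E[h_W(x)x],\\
M_2(W;b)&:=\sum_je^{-(\bar w_j^Tb)^2/2}\,\|w_j\|\,\bar w_j\bar w_j^T=\sqrt{2\pi}\,\E[h_Wk_bH_b].
\end{split}
\end{equation}
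Zero columns are omitted from the sums. For generic $b$, the filters are eigenvectors of $M_2(W^*;b)M_2(W^*;0)^\dagger$, and expanding $M_1(W^*)$ along these eigenvectors gives their lengths and signs.

Suppose we have an estimate $W$ with error at most $\Delta$. Its moments are known exactly, so only those of the residual need to be sampled. Let $r_b$ be $(h_{W^*}-h_W)k_b$ clipped to $[-\Delta/\tau,\Delta/\tau]$. With $\hE$ the average over the $\xi_n$ in a group of nodes, set
\begin{equation}\label{eq:est}
\wh M_1=M_1(W)+2\,\hE[r_0x],\qquad \wh M_2(b)=M_2(W;b)+\sqrt{2\pi}\,\hE[r_bH_b].
\end{equation}
We use $\tau=c_0K^{-7/2}\kappa^{-9/2}$, $R=\lceil C_0\log(2K\kappa)\rceil$ and $J=\lceil120\log N\rceil$, for a small absolute constant $c_0$ and a large one $C_0$.

\medskip\noindent\textbf{Subroutine 1.} Greedily select a maximal set of nodes of $\Omega_0$ whose closed neighborhoods are disjoint. Form $2R+1$ equal groups from it, discarding the remainder. Set $W=0$, and compute $\Delta=4\hE h_{W^*}$ on the first group. Repeat the following round $R$ times, then return $W$.
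\begin{enumerate}
\item On a new group, compute $\wh M_1$ and $\wh M_2(0)$. Let $\wh\Lambda$ and $\wh V$ hold the top $K$ eigenvalues and orthonormal eigenvectors of $\wh M_2(0)$. Put $\wh F=\wh V\wh\Lambda^{1/2}$.
\item Draw $J$ independent vectors $b$ from $\mathcal N(0,\wh V\wh V^T/(2K))$ conditioned on $\|b\|\le1$.
\item On another new group, compute $\wh M_2(b)$ for each $b$. Take orthonormal eigenvectors $o_1,\dots,o_K$ of $\wh F^\dagger\wh M_2(b)\wh F^{\dagger T}$, and form the candidate $W_b$ with columns $\wh Fo_jo_j^T\wh F^\dagger\wh M_1$.
\item Replace $W$ by a candidate within distance $\Delta/3$ of more than half of the candidates. Halve $\Delta$.
\end{enumerate}
If a step cannot be carried out, we count the run as a failure.

\section{Main Theoretical Results}

The theorem has three consequences.

\textbf{1. Exact recovery.} The iterates converge linearly to $W^*$, up to the order of its columns.

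\textbf{2. Acceleration.} For fixed $\kappa$, momentum improves the guaranteed rate from $1-\Theta(1/K)$ to $1-\Theta(1/\sqrt K)$.

\textbf{3. Sample complexity.} The number of labels is linear in $d+\log N$. The graph enters only through the following facts.

\begin{lemma}\label{lem:graph}
We have $\|A\|=1$. Every set $S$ of nodes satisfies $m(S)\ge|S|/(1+\delta)$, and greedy selection finds at least $|S|/(1+\delta^2)$ nodes of $S$ with disjoint closed neighborhoods.
\end{lemma}

\subsection{Formal theoretical guarantees}

Let $\beta^*=(1-\theta)^2$. For $0\le\beta\le\beta^*$, the polynomial $z^2-(1+\beta-\theta^2)z+\beta$ has real roots $0\le\rho'\le\rho<1$. Define $\nu(\beta)=(1+10\rho)/11$.

\begin{theorem}[Regression]\label{thm:main}
Let $0\le\beta\le\beta^*$ and $T\ge1$. Suppose that, for a sufficiently large absolute constant $C$,
\begin{equation}\label{eq:samples}
|\Omega_0|\ge C(1+\delta^2)K^7\kappa^9L\log(2K\kappa),\qquad
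|\Omega_t|\ge C(1+\delta)K^2\kappa^6L\quad(1\le t\le T).
\end{equation}
With probability at least $1-TN^{-10}$, the columns of $W^*$ can be ordered so that Algorithm~1 satisfies
\begin{equation}\label{eq:conv}
\|W^{(t)}-W^*\|_F\le12\,\nu(\beta)^t\,\|W^{(0)}-W^*\|_F\le\nu(\beta)^t\,\|W^*\|\qquad(0\le t\le T).
\end{equation}
In particular, $\|W^{(T)}-W^*\|\le\varepsilon\|W^*\|$ when $T\ge\log(1/\varepsilon)/(1-\nu(\beta))$. The rate $\nu$ is strictly decreasing on $[0,\beta^*]$, and
\begin{equation}\label{eq:rates}
\nu(0)=1-\frac{10}{11}\cdot\frac1{72\kappa^3K},\qquad
\nu(\beta^*)=1-\frac{10}{11}\cdot\frac1{\sqrt{72\kappa^3K}}<1-\frac1{\sqrt{88\kappa^2\gamma K}}.
\end{equation}
\end{theorem}

\subsection{Comparison with existing works}\label{sec:compare}

\textbf{Strength of the statement.} For $\varepsilon_0\in(0,1/2)$, Theorem~1 of \cite{ZWL} assumes
\begin{equation}\label{eq:printed}
|\Omega|\ge C\varepsilon_0^{-2}\kappa^9\gamma^2(1+\delta^2)K^8d\log N\log(1/\varepsilon),
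\end{equation}
where we have substituted $\|A\|=1$. It claims the accelerated rate $\nu_{\rm pr}=1-(1-\varepsilon_0)/\sqrt{88\kappa^2\gamma K}$ with probability $1-K^2TN^{-10}$. Theorem~\ref{thm:main} meets both figures for every $\varepsilon_0$. It also stays within the sample budget. For $\varepsilon\le1/2$ it needs $T\lesssim K\kappa^3\log(1/\varepsilon)$ iterations, so even disjoint batches use only
\[
O\big((1+\delta^2)K^7\kappa^9L\log(2K\kappa)+(1+\delta)K^3\kappa^9L\log(1/\varepsilon)\big)
\]
labels, which \eqref{eq:printed} provides. With equal batches the second term disappears. In both papers, the comparison of $\nu(0)$ with $\nu(\beta^*)$ is a comparison of guaranteed rates.

\textbf{Repairs to the statement.} We do not prove the theorem word for word, because it is incorrect as printed. The differences are as follows.

\emph{(a) Initialization.} The subroutine of \cite{ZWL} reads the directions of the filters from a third-moment tensor. Since $\phi(t)=t/2+|t|/2$, that tensor depends on $W^*$ only through $\sum_jw_j^*$. On a graph without edges it is zero, as already noted in \cite{ZSJ}. We use \eqref{eq:moments} instead.

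\emph{(b) Step size.} The printed step is $K/8$ on every graph. Take $K=d=1$ and a $\delta$-regular graph. Then $\|a_n\|^2=1/(1+\delta)$, so with high probability $|\hat f_{\Omega_t}'(w)|\le2|w-w^*|/(1+\delta)$ for all $w$. If the errors decayed at rate $\nu_{\rm pr}$, the iterates, started at rest, would travel a total distance of at most
\[
\frac{|w^{(0)}-w^*|}{4(1+\delta)(1-\beta)(1-\nu_{\rm pr})}.
\]
The printed $\beta$ and $\nu_{\rm pr}$ do not depend on $\delta$. For large $\delta$ a nonzero initial error could therefore never be halved, a contradiction. We divide the step by the mean of $\|a_n\|^2$, and we retune its constant and the momentum.

\emph{(c) Prefactor and iteration count.} The printed error bound has no prefactor. Suppose $W^*$ has orthonormal columns and the initial error is small and confined to one column. By \eqref{eq:B} and Lemma~\ref{lem:linear} below, the first step from rest removes only an $O(1/K)$ fraction of this error. The rate $\nu_{\rm pr}$ requires a fraction of order $1/\sqrt K$. So no bound on the initial error can yield the printed inequality at $t=1$ for large $K$.

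We pay a factor $12$ and use the Frobenius norm, which is the norm of the vectorized recursion in \cite{ZWL}. The slack in \eqref{eq:rates} absorbs both changes once $t\ge C\sqrt{K\kappa^3}\log(2K)$. From then on, at $\beta=\beta^*$, the printed inequality $\|W^{(t)}-W^*\|\le\nu_{\rm pr}^t\|W^{(0)}-W^*\|$ holds verbatim. Finally, the printed count $T=\log(1/\varepsilon)$ omits the factor $1/(1-\nu)$ that its own rate requires.

The classification theorem of \cite{ZWL} would need an additional hypothesis on the scale of $W^*$. For $K=d=1$, fixed $N$ and $w^*\to\infty$, the data are separable with probability tending to one, and the loss then has no critical point.

\textbf{Sources of the ideas.} The two-stage plan comes from \cite{ZSJ,ZWL}. The curvature bound in \cite{ZSJ} is of order $1/(\kappa^2\gamma)$, where ours is of order $1/\kappa^3$. Zhou, Ge and Jin \cite[Lemma C.2]{ZGJ} give a related bound that is cubic in the separation of the filters and loses a factor $K^3$. Inequality \eqref{eq:BL} and its semigroup proof are known; we follow Chen, Dafnis and Paouris \cite[Theorem 3]{CDP}. Treating the heavy-ball method as a perturbed linear recursion follows Wang, Lin and Abernethy \cite{WLA}, whose prefactor grows with the condition number. Uniform local estimates that avoid resampling appear, for independent inputs, in \cite{FCL,ZYWG}.

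The initializer is a form of Jennrich's simultaneous diagonalization \cite{LRA}. Its use of Hessians at random points is borrowed from Fourier PCA \cite{GVX}. Second derivatives and whitening were used to identify shallow networks in \cite{FVD}. Clipping and control variates are standard, and Step~4 is the metric median trick \cite{HS}. Recent algorithms learn positive ReLU networks from independent samples with no conditioning assumption \cite{DDWZ,Zhe}. They control the prediction error at a cost polynomial in $1/\varepsilon$, which is a different guarantee from Theorem~\ref{thm:main}.

\section{Conclusion}

The repaired regression theorem follows from a one-filter curvature calculation, one concentration inequality, a scalar recurrence and two eigendecompositions. In the gradient stage, a batch $S$ acts like $m(S)$ independent samples. The factor $\delta^2$ and the high powers of $K$ and $\kappa$ come from the initialization, which we have not tried to optimize.

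\begin{thebibliography}{99}\small
\bibitem{CDP} W.-K. Chen, N. Dafnis, and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 2015. arXiv:1306.2410.
\bibitem{DDWZ} I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem{FVD} M. Fornasier, J. Vyb\'iral, and I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592, 2018.
\bibitem{FCL} H. Fu, Y. Chi, and Y. Liang. Guaranteed recovery of one-hidden-layer neural networks via cross entropy. arXiv:1802.06463, 2018.
\bibitem{GVX} N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014.
\bibitem{HS} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
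\bibitem{Jan} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms}, 2004.
\bibitem{KCL} V. Kuleshov, A. Chaganty, and P. Liang. Tensor factorization via matrix factorization. \emph{AISTATS}, 2015.
\bibitem{LRA} S. Leurgans, R. Ross, and R. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.}, 1993.
\bibitem{Pol} B. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 1964.
\bibitem{WLA} J.-K. Wang, C.-H. Lin, and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. \emph{ICML}, 2021. arXiv:2010.01618.
\bibitem{ZWL} S. Zhang, M. Wang, S. Liu, P.-Y. Chen, and J. Xiong. Fast learning of graph neural networks with guaranteed generalizability: one-hidden-layer case. \emph{ICML}, 2020. arXiv:2006.14117.
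\bibitem{ZYWG} X. Zhang, Y. Yu, L. Wang, and Q. Gu. Learning one-hidden-layer ReLU networks via gradient descent. arXiv:1806.07808, 2018.
\bibitem{Zhe} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
\bibitem{ZSJ} K. Zhong, Z. Song, P. Jain, P. Bartlett, and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}, 2017. arXiv:1706.03175.
\bibitem{ZGJ} M. Zhou, R. Ge, and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}

We compare the algorithm with the heavy-ball method for one fixed quadratic. Let $s_j^*(x)=\one\{v_j^Tx>0\}$, and let $B\in\R^{dK\times dK}$ have blocks $B_{jk}=\frac2K\E[s_j^*s_k^*xx^T]$. For $u=(u_1,\dots,u_K)\in\R^{dK}$,
\begin{equation}\label{eq:B}
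u^TBu=\frac2K\,\E\Big(\sum_js_j^*(x)\,u_j^Tx\Big)^2 .
\end{equation}
Lemma~\ref{lem:curv} locates the spectrum of $B$. Lemma~\ref{lem:linear} shows that, near $W^*$, the scaled gradient is close to $B$ times the error. Lemma~\ref{lem:hb} shows that the discrepancy is harmless, and Lemma~\ref{lem:init} supplies the starting point.

\begin{lemma}\label{lem:curv}
$\theta^2I\preceq B\preceq I$.
\end{lemma}

\begin{lemma}\label{lem:linear}
There is an absolute constant $c_1\in(0,1)$ with the following property. If $m(S)\ge C\theta^{-4}L$, then with probability at least $1-N^{-11}$, every $W$ whose error $e=\vecop(W-W^*)$ has $\|e\|\le c_1\theta^4\sigma_K$ satisfies
\[
\|\eta_S\vecop\nabla\hat f_S(W)-Be\|\le\frac{\theta^2}{242}\|e\|.
\]
\end{lemma}

\begin{lemma}\label{lem:hb}
Let $\theta^2I\preceq B\preceq I$, $0\le\beta\le\beta^*$, $e_{-1}=e_0$, and
\[
e_{t+1}=\big((1+\beta)I-B\big)e_t-\beta e_{t-1}+\zeta_t .
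\]
If $\|\zeta_t\|\le\frac{\theta^2}{242}\|e_t\|$ whenever $\|e_t\|\le12\|e_0\|$, then $\|e_t\|\le12\,\nu(\beta)^t\|e_0\|$ for all $t\ge0$.
\end{lemma}

\begin{lemma}\label{lem:init}
Under \eqref{eq:samples}, with probability at least $1-N^{-11}$, Subroutine~1 returns $W^{(0)}$ with $\dist(W^{(0)},W^*)\le2^{1-R}K\sigma_1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:graph} and \eqref{eq:samples}, Lemma~\ref{lem:linear} applies to $\Omega_1,\dots,\Omega_T$. These $T$ conclusions and that of Lemma~\ref{lem:init} hold together except with probability at most $(T+1)N^{-11}\le TN^{-10}$. Order the columns of $W^*$ to match $W^{(0)}$, and let $e_t=\vecop(W^{(t)}-W^*)$. For $C_0$ large,
\[
12\|e_0\|\le12\cdot2^{1-R}K\kappa\sigma_K\le c_1\theta^4\sigma_K\le\|W^*\|.
\]
Lemma~\ref{lem:linear} is uniform in $W$, so it applies to the iterates although they depend on the data. With Lemma~\ref{lem:curv}, it verifies the hypotheses of Lemma~\ref{lem:hb}, and \eqref{eq:conv} follows.

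The roots satisfy $\rho\rho'=\beta$ and $(1-\rho)(1-\rho')=\theta^2$. Hence $\rho\ge1-\theta$ and $\beta=\rho-\theta^2\rho/(1-\rho)$. This function of $\rho$ is strictly decreasing on $[1-\theta,1)$, so $\nu$ is strictly decreasing in $\beta$. The endpoints $\beta=0$ and $\beta=\beta^*$ give $\rho=1-\theta^2$ and $\rho=1-\theta$. Since $72(11/10)^2<88$ and $\gamma\ge\kappa$, we obtain \eqref{eq:rates}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:curv}}

Put $f_j=s_j^*(x)u_j^Tx$ and $f=\sum_jf_j$. By symmetry $\E f_j^2=\|u_j\|^2/2$, so $\E f^2\le K\|u\|^2/2$. This is the upper bound. For the lower bound we need $\E f^2\ge\|u\|^2/(144\kappa^3)$.

\emph{Reduction to one filter.} The least singular value of $V$ is at least $1/\kappa$, so $P=\kappa^{-1}V(V^TV)^{-1}$ has norm at most one. We may therefore write $x=Pg+x'$ with independent $g\sim\mathcal N(0,I_K)$ and $x'\sim\mathcal N(0,I-PP^T)$. Then
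\[
s_j^*(x)=\one\{g_j>t_j\},\qquad t_j=-\kappa v_j^Tx'\sim\mathcal N(0,\kappa^2-1).
\]
In particular, $f_k$ is affine in $g_j$ whenever $k\ne j$.

Let $\Pi_j$ be the orthogonal projection, in the variable $g_j$ with all others fixed, onto the Hermite polynomials $g_j^2-1$ and $g_j^3-3g_j$. These projections commute, and $\Pi_jf_k=0$ for $k\ne j$. The functions $\Pi_jf=\Pi_jf_j$ are thus mutually orthogonal, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E f^2\ge\sum_j\E(\Pi_jf_j)^2.
\end{equation}

\emph{One filter.} Fix $j$, and write $t=t_j$ and $u_j^Tx=ag_j+b$. Here $a$ is a constant, and $(t,b)$ is a centered Gaussian pair independent of $g_j$. In law, $t=\sqrt{\kappa^2-1}\,z$ and $b=b_1z+b_2z'$, where $z,z'$ are independent standard normals and $a^2+b_1^2+b_2^2=\|u_j\|^2$.

Let $\varphi=\Phi'$. Integration by parts in $g_j$ shows that the inner products of $f_j$ with the two Hermite polynomials are $\varphi(t)[(1+t^2)a+tb]$ and $\varphi(t)[t^3a+(t^2-1)b]$. The polynomials have squared norms $2$ and $6$, so
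\[
\E(\Pi_jf_j)^2=\frac1{12\pi}\E\,e^{-t^2}\big[a^2(3+6t^2+3t^4+t^6)+2ab(3t+2t^3+t^5)+b^2(1+t^2+t^4)\big].
\]
Set $p=1/(2\kappa^2-1)$ and $q=(1-p)/2$. The weight $e^{-t^2}$ has mean $\sqrt p$. Reweighting by it changes the variance of $z$ to $p$ and that of $t$ to $q$. The right-hand side therefore equals
\[
\frac{\sqrt p}{12\pi}\Big[(a,b_1)\,G\,(a,b_1)^T+(1+q+3q^2)b_2^2\Big],\qquad
G=\begin{pmatrix}3+6q+9q^2+15q^3&\sqrt{pq}\,(3+6q+15q^2)\\ \sqrt{pq}\,(3+6q+15q^2)&p\,(1+3q+15q^2)\end{pmatrix}.
\]
The determinant and trace of $G$ are positive, so
\[
\lambda_{\min}(G)\ge\frac{\det G}{\operatorname{tr}G}=p\,\frac{3+6q+36q^2+6q^3}{4+7q+18q^2-15q^3}\ge\frac{3p}4 .
\]
Hence $\E(\Pi_jf_j)^2\ge p^{3/2}\|u_j\|^2/(16\pi)\ge\|u_j\|^2/(144\kappa^3)$. Substituting into \eqref{eq:bessel} finishes the proof. \qed

\subsection{An auxiliary concentration lemma}

Call weights $c_n\ge0$ \emph{admissible} if $\sum_nc_n\bar a_n\bar a_n^T\preceq I$. Write $m=\sum_nc_n$ and $\hE f=m^{-1}\sum_nc_nf(\xi_n)$. We use two examples. The weights $c_n=\|a_n\|^2$ on any set $S$ are admissible because $A^TA\preceq I$. Unit weights on nodes with disjoint closed neighborhoods are admissible because those $\bar a_n$ are orthonormal.

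\begin{lemma}\label{lem:conc}
Let $0<\tau\le1$ and $f=\psi\chi$, where $|\psi|\le1/\tau$, $\|\psi\|_{L^4}\lesssim1$, and $\|\chi\|_{L^p}\lesssim p$ for all $p\ge1$. For admissible weights, $|\hE f-\E f|\lesssim\tau$ with probability at least $1-2e^{-m\tau^2}$.
\end{lemma}

\begin{proof}
We first prove the Gaussian Brascamp--Lieb inequality: for measurable $g$ with $\E e^{g(x)}<\infty$,
\begin{equation}\label{eq:BL}
\E\exp\Big(\sum_nc_ng(\xi_n)\Big)\le\big(\E e^{g(x)}\big)^m .
\end{equation}
By truncation and mollification, we may assume that $g$ is smooth and compactly supported. Let $P_s$ be the Ornstein--Uhlenbeck semigroup and $\mathcal L$ its generator. Put $g_s=\log P_se^g$ and $U_s(X)=\sum_nc_ng_s(\xi_n)$. Then $\partial_sg_s=\mathcal Lg_s+\|\nabla g_s\|^2$. As the $\bar a_n$ are unit vectors, $\mathcal LU_s=\sum_nc_n(\mathcal Lg_s)(\xi_n)$. Gaussian integration by parts in $X$ gives
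\[
\frac{d}{ds}\E e^{U_s}=\E\,e^{U_s}\Big(\sum_nc_n\|\nabla g_s(\xi_n)\|^2-\Big\|\sum_nc_n\bar a_n\nabla g_s(\xi_n)^T\Big\|_F^2\Big).
\]
This is nonnegative because the matrix with columns $\sqrt{c_n}\,\bar a_n$ has norm at most one. Comparing $s=0$ with $s\to\infty$ proves \eqref{eq:BL}.

The rest is Bernstein's argument. For integers $p\ge2$,
\[
\E|f|^p\le\tau^{2-p}\|\psi\|_{L^4}^2\|\chi\|_{L^{2p}}^p\le\tau^{2-p}C^pp!\,.
\]
With $\lambda=\pm\tau/(2C)$, the exponential series gives $\E e^{\lambda f}\le1+\lambda\E f+\tau^2\le e^{\lambda\E f+\tau^2}$. By \eqref{eq:BL} and Markov's inequality, the event $\lambda(\hE f-\E f)\ge2\tau^2$ has probability at most $e^{-m\tau^2}$.
\end{proof}

Fix a $1/4$-net $\mathcal U$ of the unit sphere of $\R^d$ with $|\mathcal U|\le9^d$. Recall that $\|M\|\le2\max_{u\in\mathcal U}|u^TMu|$ for symmetric $M$, and that $\|w\|\le2\max_{u\in\mathcal U}u^Tw$. The second inequality says that the convex hull of $2\mathcal U$ contains the unit ball.

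We always apply Lemma~\ref{lem:conc} with $m\tau^2\ge CL$, so each application fails with probability at most $9^{-d}N^{-20}$. The sample size hypotheses also force $K\le d\le N$ and, in Subroutine~1, $R,J\le N$.

\subsection{Proof of Lemma \ref{lem:linear}}

Use the weights $c_n=\|a_n\|^2$ on $S$. In this proof let $\tau=\sqrt{c_1}\,\theta^2$, so that $\|e\|\le\tau^2\sigma_K$. Let $s_j=\one\{w_j^Tx>0\}$. We can write
\[
\phi(w_j^Tx)-\phi(w_j^{*T}x)=\tilde s_j\,(w_j-w_j^*)^Tx,
\]
with $\tilde s_j\in[0,1]$ and $\tilde s_j=s_j^*$ wherever $s_j=s_j^*$. By homogeneity,
\[
\eta_S\vecop\nabla\hat f_S(W)=\wh Be,\qquad \wh B_{jk}=\frac2K\,\hE[s_j\tilde s_kxx^T].
\]
Moreover, $|s_j\tilde s_k-s_j^*s_k^*|\le\one\{s_j\ne s_j^*\}+\one\{s_k\ne s_k^*\}$. The norm of a $K\times K$ block matrix is at most $K$ times the largest norm of a block. Therefore
\begin{equation}\label{eq:two}
\|\wh B-B\|\le2\max_{j,k}\big\|(\hE-\E)[s_j^*s_k^*xx^T]\big\|+4\max_j\max_{\|u\|=1}\hE\big[\one\{s_j\ne s_j^*\}(u^Tx)^2\big].
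\end{equation}
The first term does not involve $W$. It is $O(\tau)$ by Lemma~\ref{lem:conc}, applied with $\psi=1$ and $\chi=s_j^*s_k^*(u^Tx)^2$ for $u\in\mathcal U$.

For the second term, define
\[
\Psi_j(u,x)=(u^Tx)^2\,\one\{|v_j^Tx|\le\tau\}+\phi\Big((u^Tx)^2-\frac1{2\tau^2}\Big),
\]
which is convex in $u$. The vector $u'=(w_j-w_j^*)/(\tau^2\|w_j^*\|)$ lies in the unit ball. If $s_j\ne s_j^*$, then $|v_j^Tx|\le\tau^2|u'^Tx|$, so either $|v_j^Tx|\le\tau$ or $(u'^Tx)^2\ge\tau^{-2}$. In both cases
\[
\one\{s_j\ne s_j^*\}(u^Tx)^2\le\Psi_j(u,x)+\Psi_j(u',x).
\]
By convexity, the second term of \eqref{eq:two} is at most $8\max_j\max_{u\in2\mathcal U}\hE\Psi_j(u,x)$. This bound does not involve $W$ either. For $\|u\|=2$ we have $0\le\Psi_j\le2(u^Tx)^2$ and
\[
\E\Psi_j\le4\,\mathbb P\{|v_j^Tx|\le\tau\}+2\tau^2\,\E(u^Tx)^4\lesssim\tau.
\]
Lemma~\ref{lem:conc} now gives $\hE\Psi_j\lesssim\tau$.

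We have applied that lemma at most $2K^29^d$ times. So with probability at least $1-N^{-11}$, we have $\|\wh B-B\|\lesssim\sqrt{c_1}\,\theta^2$ for all $W$ in the ball. Take $c_1$ small enough. \qed

\subsection{Proof of Lemma \ref{lem:hb}}

Write $\nu=\nu(\beta)$. For an eigenvalue $\lambda$ of $B$, let $z_1,z_2$ be the roots of $z^2-(1+\beta-\lambda)z+\beta$. Their product is $\rho\rho'$ and their sum lies in $[0,\rho+\rho']$. So either they are real with $0\le z_2\le z_1\le\rho$, or they are conjugate with nonnegative real part and modulus $\sqrt\beta\le\rho$. In both cases,
\begin{equation}\label{eq:root}
|1-z_1|\le(1-|z_1|)+\big||z_1|-z_1\big|\le(1-|z_1|)+|z_1-z_2|.
\end{equation}
On the eigenspace of $\lambda$, the recursion has the solution
\[
e_t=p_te_0+\sum_{s=0}^{t-1}q_{t-1-s}\zeta_s,\qquad q_t=\sum_{i=0}^tz_1^iz_2^{t-i},\qquad p_t=z_1^t+(1-z_1)z_2q_{t-1},
\]
where $q_{-1}=0$. By \eqref{eq:root} and the identity $(z_1-z_2)q_{t-1}=z_1^t-z_2^t$,
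\[
|p_t|\le|z_1|^t\big(3+t(1-|z_1|)\big)\le\rho^t\big(3+t(1-\rho)\big)\le6\nu^t.
\]
The second step holds because $y^t(3+t(1-y))$ is nondecreasing on $[0,1]$. The third uses $\rho/\nu\le e^{-(1-\rho)/11}$ and $\max_{y\ge0}(3+y)e^{-y/11}=11e^{-8/11}<6$.

Next, $|z_1z_2|=\rho\rho'$ and $|z_1|^k+|z_2|^k\le\rho^k+\rho'^k$ for every $k$. Pairing the terms $i$ and $t-i$ gives $|q_t|\le Q_t:=\sum_{i=0}^t\rho^i\rho'^{\,t-i}$. Also,
\[
\sum_{t\ge0}Q_t\nu^{-t-1}=\frac{\nu}{(\nu-\rho)(\nu-\rho')}\le\frac{121}{(1-\rho)(1-\rho')}=\frac{121}{\theta^2}.
\]
These bounds do not depend on $\lambda$. If the claim holds before time $t$, then
\[
\|e_t\|\le6\nu^t\|e_0\|+\frac{\theta^2}{242}\sum_{s=0}^{t-1}Q_{t-1-s}\cdot12\nu^s\|e_0\|\le12\nu^t\|e_0\|.
\]
The lemma follows by induction. \qed

\section{Proof of Lemma \ref{lem:graph}}

The matrix $A$ is symmetric and similar to the stochastic matrix $D^{-1}\tilde A$, so $\|A\|=1$. The number $\|a_n\|^2$ is the average of $1/D_{kk}$ over the closed neighborhood of $n$, so it is at least $1/(1+\delta)$. Selecting a node rules out only the nodes within distance two of it. Including the node itself, there are at most $1+\delta+\delta(\delta-1)=1+\delta^2$ of them. \qed

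\section{Proof of Lemma \ref{lem:init}}

The subroutine commutes with rescaling of the labels, so assume $\sigma_1=1$. The selected inputs $\xi_n$ are independent. By Lemma~\ref{lem:graph} and \eqref{eq:samples}, each group has at least $C\tau^{-2}L$ nodes, where $\tau=c_0K^{-7/2}\kappa^{-9/2}$.

Let $\Delta_*=\dist(0,W^*)=\sum_j\|w_j^*\|\le K$. Since $\E h_{W^*}=\Delta_*/\sqrt{2\pi}$, Lemma~\ref{lem:conc} with $\psi=1$ and $\chi=h_{W^*}/\Delta_*$ shows that the initial $\Delta$ lies in $[\Delta_*,2\Delta_*]$. It remains to show that a round starting with $\dist(W,W^*)\le\Delta\le2K$ ends with error at most $\Delta/2$. We condition on all earlier rounds.

\emph{Step 1: the moments are accurate.} For $\|b\|\le1$, let $r=(h_{W^*}-h_W)k_b$ be the unclipped residual. Since $\phi$ is $1$-Lipschitz,
\[
\|r\|_{L^4}\le\|h_{W^*}-h_W\|_{L^8}\|k_b\|_{L^8}\lesssim\Delta.
\]
For $u\in\mathcal U$, let $\chi$ be $u^Tx$ or $u^TH_bu$. The bias from clipping is at most $(\tau/\Delta)\E[r^2|\chi|]\lesssim\tau\Delta$. Apply Lemma~\ref{lem:conc} with $\psi=r_b/\Delta$, noting that each $b$ is independent of the group on which it is used. By \eqref{eq:moments} and \eqref{eq:est},
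\begin{equation}\label{eq:acc}
\wh M_1=M_1(W^*)+O(\tau\Delta),\qquad \wh M_2(b)=M_2(W^*;b)+O(\tau\Delta)
\end{equation}
for $b=0$ and for all $J$ sampled vectors $b$.

\emph{Step 2: the error of a candidate.} Put $l_j=\|w_j^*\|^{1/2}\in[\kappa^{-1/2},1]$, $\mu_j=e^{-(v_j^Tb)^2/2}$, and $F=V\diag(l)=W^*\diag(l)^{-1}$. Then
\[
M_1(W^*)=Fl,\qquad M_2(W^*;0)=FF^T,\qquad M_2(W^*;b)=F\diag(\mu)F^T.
\]
The singular values of $F$ lie in $[1/\kappa,\sqrt\kappa]$. Set $\omega=\kappa^2\tau\Delta$, which is at most $2c_0$. Weyl's inequality and \eqref{eq:acc} show that $\wh\Lambda$ is positive definite, with $\|\wh F\|\lesssim\sqrt\kappa$ and $\|\wh F^\dagger\|\lesssim\kappa$.

Let $Z=\wh F^\dagger F$. Since $I=\wh F^\dagger\wh M_2(0)\wh F^{\dagger T}=ZZ^T+O(\omega)$, the polar decomposition gives an orthogonal $Q$ with $Z=Q+O(\omega)$. Using also $\wh F=\wh M_2(0)\wh F^{\dagger T}$, we obtain
\begin{equation}\label{eq:three}
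\wh F=FZ^T+O(\omega),\qquad \wh F^\dagger\wh M_1=Zl+O(\omega),\qquad \wh F^\dagger\wh M_2(b)\wh F^{\dagger T}=Q\diag(\mu)Q^T+O(\omega).
\end{equation}

By Weyl's inequality again, we can number the eigenvectors so that $o_j$ has eigenvalue $\mu_j+O(\omega)$. The unit vector $y=Q^To_j$ then satisfies $|\mu_k-\mu_j|\,|y_k|\lesssim\omega$ for all $k$. The sign of $o_j$ does not affect $W_b$, so assume $y_j\ge0$. Then $1-y_j\le\sum_{k\ne j}|y_k|$. Hence $Z^To_j$ is within $O(\omega\Gamma_j)$ of the $j$-th standard basis vector in the $\ell_1$ norm, where
\[
\Gamma_j=K+\sum_{k\ne j}|\mu_k-\mu_j|^{-1}.
\]
The columns of $F$ have norm at most one, and the entries of $l$ are at most one. So \eqref{eq:three} yields
\[
\wh Fo_j=l_jv_j+O(\omega\Gamma_j),\qquad o_j^T\wh F^\dagger\wh M_1=l_j+O(\omega\Gamma_j).
\]
Multiplying, and using $\|\wh Fo_j\|\lesssim\sqrt\kappa$ and $l_j^2v_j=w_j^*$, gives
\begin{equation}\label{eq:cand}
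\dist(W_b,W^*)\lesssim\kappa^{5/2}\tau\Delta\,\Gamma,\qquad\Gamma=\sum_j\Gamma_j .
\end{equation}

\emph{Step 3: a random $b$ separates the eigenvalues.} Condition on $\wh V$, and let $z=V^Tb$. For $\|b\|\le1$ we have $|\mu_j-\mu_k|\ge c\,|z_j-z_k|\,|z_j+z_k|$. Dropping the condition $\|b\|\le1$ costs at most a factor $2$ in expectations of nonnegative functions, because the unconditioned vector has $\E\|b\|^2=1/2$.

The matrix $\wh V^TV=\wh\Lambda^{1/2}Z\diag(l)^{-1}$ has least singular value at least $c/\kappa$. The unconditioned Gaussian vector $z$ therefore has covariance at least $s^2I$, with $s^2=c/(K\kappa^2)$. Write $z=z'+sg$, with $g$ standard Gaussian and independent of $z'$. Given $z'$, the variables $z_j-z_k$ and $z_j+z_k$ are independent normals of variance $2s^2$ for $j\ne k$. Any such normal $Y$ has density at most $1/s$, so $\E|Y|^{-4/5}\lesssim s^{-4/5}$. Subadditivity of $t\mapsto t^{4/5}$ now gives
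\[
\E\,\Gamma^{4/5}\lesssim K^2(K\kappa^2)^{4/5}.
\]
By Markov's inequality, $\Gamma\le CK^{7/2}\kappa^2$ with probability at least $3/4$. Call such a $b$ \emph{good}. For $c_0$ small, \eqref{eq:cand} gives $\dist(W_b,W^*)\le\Delta/6$ for every good $b$ among those sampled.

\emph{Step 4: selection.} By Hoeffding's inequality, more than half of the $J$ vectors are good, except with probability at most $e^{-J/8}\le N^{-15}$. In that case every good candidate passes the test at the end of the round. Any candidate that passes is within $\Delta/3$ of a good one, and hence within $\Delta/2$ of $W^*$.

Over all rounds, Lemma~\ref{lem:conc} is applied at most $9^d(R(J+2)+1)\le9^dN^4$ times. The total failure probability is at most $N^{-16}+RN^{-15}\le N^{-11}$. After $R$ rounds the error is at most $2^{1-R}K$, as claimed. \qed

\end{document}
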